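# A RANDOMIZED MULTILEVEL ITERATION FOR MONOTONE OPERATOR EQUATIONS AND FINITE ELEMENT SOLUTION OF NONSMOOTH ELLIPTIC PROBLEMS AT LINEAR COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet problems of order $2m$ in $d\ge2$ dimensions whose constitutive law is pointwise maximal monotone, and strongly monotone in the highest derivatives. No continuity, growth condition or potential is assumed. We give a randomized iteration that uses no Gram matrix and whose steps depend only on the finite element spaces. Suppose that the solution lies in $H^{m+s}$ and its flux in $H^s$, with $s<d/2$ within the order of the elements. On a uniformly refined mesh of size $h$ with $O(N)$ unknowns, the iteration reaches root mean square error $O(h^s)$ in $O(N)$ operations, a pointwise resolvent being counted as one operation. No method that samples the coefficients at $O(N)$ points has a better order on this class.

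## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $H=L^2(\Omega;\mathbb R^k)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. A set-valued map $M$ in $\mathbb R^k$ is monotone if

$$(\eta-\eta')\cdot(\xi-\xi')\ge0\qquad\text{whenever }\eta\in M\xi,\ \eta'\in M\xi'.$$

It is maximal monotone if its graph cannot be enlarged without losing this property. By Minty's theorem, the resolvent $(\beta+M)^{-1}$, $\beta>0$, is then single-valued on all of $\mathbb R^k$ and has Lipschitz constant $1/\beta$.

Let $U$ be a closed subspace of $H$. We seek $q^*\in U$ and $\tau^*\in U^\perp$ such that

$$\tau^*(x)\in M(x)q^*(x)+P(x,q^*(x))\qquad\text{a.e. in }\Omega, \tag{1.1}$$

where each $M(x)$ is maximal monotone and $P$ is single-valued. Either term may be zero. In an elliptic problem, $q^*$ is the vector of derivatives of the solution, $\tau^*$ is the flux, and $\tau^*\in U^\perp$ is the differential equation. Our iteration has the form

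$$c_i^{(j+1)}=c_i^{(j)}-t_i\,Q_j(f_i\cdot r_j), \tag{1.2}$$

where the $c_i$ are coefficients of fixed fields $f_i$, $r_j$ is a pointwise residual, and $Q_j$ is a random quadrature rule.

You and Xu [1] proved global convergence of the residual iteration for strongly monotone operators that are bounded on bounded sets, and applied it to finite element equations. They wanted a convenient and efficient method that needs no continuity, no Gram matrix, and no parameters fitted to the operator. They gave no bound on the work.

Work proportional to the number of unknowns has since been obtained, even on adaptive meshes, for strongly monotone Lipschitz problems [2], [3] and for locally Lipschitz semilinear problems [4]. These results rest on a contraction whose factor depends on a Lipschitz constant. Without such a constant, splitting methods still converge [5], but the general error bounds decay only like a power of the number of steps. This is also true of the accelerated method in [6] and of the relaxed Kačanov iteration for the $p$-Laplacian [7]. For monotone multigrid, the rates in [8] are asymptotic. The closest result we know is that of Loisel [9]. For convex energies with a self-concordant barrier, and under further regularity hypotheses, he needs only a polylogarithmic number of Newton steps, each involving a global linear solve.

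However, these results leave open whether a problem with no Lipschitz bound and no potential can be solved as cheaply as Poisson's equation. We show that it can, provided the solution and the flux have the same Sobolev smoothness. Let $d\ge2$, let the mesh be uniformly refined with size $h$, and put $N=h^{-d}$. Errors are measured in root mean square, and a pointwise resolvent counts as one operation.

* Let $P=0$ and let $M(x)$ be strongly monotone in the highest derivatives. If $u\in H^{m+s}$ and $\tau^*\in H^s$, with $s<d/2$ within the order of the elements, then $O(N)$ operations give error $O(h^s)$ (Theorem 3). The constant depends on the nonlinearity only through its modulus of monotonicity and these two norms. The order is optimal (Theorem 4). At $s=d/2$ the cost grows by a power of $\log N$.
* Let $M=0$, and let $P$ have linear growth and satisfy only the integrated ellipticity condition of [1]. The iteration is then explicit. For $u\in H^{m+s}$, with $s>0$ as above, it attains the usual a priori bound $O(h^{s/2})$ of the Galerkin solution in $O(N)$ operations. No smoothness of the flux is needed.
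* For the $p$-Laplacian with $1<p\le2$, on a convex polyhedron in $d\ge3$ dimensions and with load in $H^1\cap L^\infty$, $O(N)$ operations give error $O(h)$ in $W^{1,p}$, in $p$-th mean (Corollary 3).

Several ingredients are known. Identity (2.6) underlies the Douglas–Rachford and partial inverse methods [5], [10]. Multilevel generating systems and potentials for the flux come from [11], [12]. The telescoping estimate is the usual one for randomized Kaczmarz and online regression, where smoothness has also been exploited level by level [13]–[15].

The new point is that the residual in (2.6) both drives the iteration and bounds its sampling noise, for every monotone graph. Coarse levels can therefore be relaxed very many times using few sample points. The finest levels need only a bounded number of sweeps, because the solution is small there.

## 2. Global Convergence Theorems

We assume that $x\mapsto(\beta+M(x))^{-1}\xi$ is measurable for each $\xi$, that $P$ is a Borel function, and that (1.1) has a solution with $Pq^*\in H$. Here $Py$ denotes $P(\cdot,y(\cdot))$. We also assume that, for some $L,\delta\ge0$,

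$$\|Py-Pq^*\|^2\le L^2\|y-q^*\|^2+\delta^2,\qquad y\in U. \tag{2.1}$$

This holds for every $P$ of linear growth. No growth condition is placed on $M$.

Fix finitely many fields $f_i$, each lying in $U$ or in $U^\perp$. They may be linearly dependent.

**Definition 1.** *A random rule is a functional $Q(g)=\sum_\lambda\omega_\lambda g(x_\lambda)$, with finitely many random nodes $x_\lambda\in\Omega$ and positive random weights $\omega_\lambda$, such that $\mathbb E\,Q(g)=\int_\Omega g$ for every integrable $g$.*

**Definition 2.** *Positive steps $t_i$ are admissible for $Q$ if, almost surely,*

$$\sum_i t_i\,Q(f_i\cdot r)^2\le Q(|r|^2)\qquad\text{for all }r:\Omega\to\mathbb R^k. \tag{2.2}$$

Admissibility does not involve $M$ or $P$.

Fix $\beta>0$. With a coefficient vector $c$ associate

$$y=\sum_{f_i\in U}c_if_i,\qquad \sigma=-\beta\sum_{f_i\in U^\perp}c_if_i,\qquad z=y-\sigma/\beta=\sum_ic_if_i,$$

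and define pointwise

$$q=(\beta+M(x))^{-1}\bigl(\beta y+\sigma-Py\bigr),\qquad r=y-q,\qquad \tau=\sigma+\beta r. \tag{2.3}$$

Thus $\tau-Py\in M(x)q$. If $M=0$, then simply $r=(Py-\sigma)/\beta$.

Start (1.2) from $c^{(0)}=0$, with independent copies $Q_j$ of $Q$. A subscript $j$ marks the fields associated with $c^{(j)}$. They have to be evaluated only at the nodes of $Q_j$. Set

$$\Gamma_j=(q_j-q^*,\tau_j-\tau^*),\qquad \bar y=\frac1n\sum_{j=0}^{n-1}y_j,\qquad z^*=q^*-\tau^*/\beta,$$

$$\mathcal K_n(z)=\min_c\Bigl\{2\Bigl\|z-\sum_ic_if_i\Bigr\|^2+\frac1n\sum_i\frac{c_i^2}{t_i}\Bigr\}. \tag{2.4}$$

**Theorem 1.** *If the steps are admissible, then for every $\beta>0$ and $n\ge1$,*

$$\frac1n\sum_{j=0}^{n-1}\mathbb E\Bigl[\frac2\beta\Gamma_j+\frac12\|r_j\|^2\Bigr]\le\mathcal K_n(z^*). \tag{2.5}$$

*Proof.* We first check integrability. By (1.1), $q^*=(\beta+M(x))^{-1}(\beta q^*+\tau^*-Pq^*)$. The Lipschitz bound for the resolvent and (2.1) give $r\in H$ and $\|r\|\le C(1+|c|)$. Let $\mathbb E_j$ denote expectation conditional on $c^{(j)}$. By (2.2),

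$$\mathbb E_j\sum_i\bigl(c_i^{(j+1)}-c_i^{(j)}\bigr)^2/t_i\le\|r_j\|^2 .$$

By induction, every $c^{(j)}$ has finite second moment.

Since $y_j-q^*\in U$ and $\sigma_j-\tau^*\in U^\perp$, we have

$$\Gamma_j=(y_j-q^*-r_j,\ \sigma_j-\tau^*+\beta r_j)=\beta(r_j,z_j-z^*)-\beta\|r_j\|^2. \tag{2.6}$$

Let $\hat c$ attain the minimum in $\mathcal K_n(z^*)$. Put $\hat z=\sum_i\hat c_if_i$ and $\Phi_j=\sum_i(c_i^{(j)}-\hat c_i)^2/t_i$. Expanding the square gives

$$\Phi_{j+1}=\Phi_j-2Q_j\bigl(r_j\cdot(z_j-\hat z)\bigr)+\sum_it_iQ_j(f_i\cdot r_j)^2 .$$

Now use (2.2), the independence of $Q_j$ from $c^{(j)}$, and (2.6):

$$\begin{aligned}\mathbb E_j\Phi_{j+1}&\le\Phi_j-2(r_j,z_j-\hat z)+\|r_j\|^2\\&=\Phi_j-\frac2\beta\Gamma_j-\|r_j\|^2-2(r_j,z^*-\hat z)\\&\le\Phi_j-\frac2\beta\Gamma_j-\frac12\|r_j\|^2+2\|z^*-\hat z\|^2.\end{aligned} \tag{2.7}$$

Take expectations, sum over $j<n$, and divide by $n$. Since $\Phi_n\ge0$ and $\Phi_0=\sum_i\hat c_i^2/t_i$, we obtain (2.5). ∎

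**Theorem 2.** *Let the steps be admissible and let $\alpha>0$.*

*(a) Suppose that $P=0$ and that, for an orthogonal projection $\Pi$ of $\mathbb R^k$ and almost every $x$,*

$$(\eta-\eta')\cdot(\xi-\xi')\ge\alpha|\Pi(\xi-\xi')|^2,\qquad\eta\in M(x)\xi,\ \eta'\in M(x)\xi'. \tag{2.8}$$

*Then, for every $\beta>0$,*

$$\mathbb E\|\Pi(\bar y-q^*)\|^2\le(4+\beta/\alpha)\,\mathcal K_n(z^*).$$

*(b) Suppose that*

$$(Py-Pq^*,y-q^*)\ge\alpha\|y-q^*\|^2,\qquad y\in U. \tag{2.9}$$

*Then, for every positive $\beta\ge2L^2/\alpha$,*

$$\mathbb E\|\bar y-q^*\|^2\le\frac\beta\alpha\,\mathcal K_n(z^*)+\frac{2\delta^2}{\alpha\beta}.$$

*Proof.* In case (a), $\Gamma_j\ge\alpha\|\Pi(q_j-q^*)\|^2$. Since $y_j=q_j+r_j$,

$$\|\Pi(y_j-q^*)\|^2\le\frac2\alpha\Gamma_j+2\|r_j\|^2\le\Bigl(4+\frac\beta\alpha\Bigr)\Bigl(\frac2\beta\Gamma_j+\frac12\|r_j\|^2\Bigr).$$

In case (b), monotonicity of $M(x)$ gives

$$\Gamma_j\ge(q_j-q^*,Py_j-Pq^*)\ge\alpha\|y_j-q^*\|^2-\frac\beta4\|r_j\|^2-\frac1\beta\|Py_j-Pq^*\|^2 .$$

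By (2.1) and the choice of $\beta$,

$$\frac2\beta\Gamma_j+\frac12\|r_j\|^2\ge\frac\alpha\beta\|y_j-q^*\|^2-\frac{2\delta^2}{\beta^2}.$$

Both assertions now follow from Theorem 1 and convexity of the squared norm. ∎

The next corollary supplies admissible steps for a general basis, including one on a locally refined mesh.

**Corollary 1.** *Let $f_1,\dots,f_I$ have norm one and, at almost every point, not all vanish. Put*

$$t_i=\frac{1/i}{1+\frac12+\dots+\frac1I},\qquad \rho=\sum_it_i|f_i|^2 .$$

*Draw one point $x$ with density $\rho$ and set $Q(g)=g(x)/\rho(x)$. Then the steps are admissible, and for every $c$,*

$$\mathcal K_n(z^*)\le2\Bigl\|z^*-\sum_ic_if_i\Bigr\|^2+\frac{1+\log I}{n}\sum_i i\,c_i^2 .$$

*Proof.* We have $\int\rho=1$ and $\sum_it_i(f_i\cdot r)^2/\rho^2\le|r|^2/\rho$, which is (2.2). The bound follows from (2.4). ∎

**Remark.** When $P=0$, the resolvent need not be exact. Suppose that $r_j$ in (1.2) is replaced by a measurable approximation, determined by $c^{(j)}$, at distance at most $\varepsilon$ in $H$. Jensen's inequality and (2.2) give $\sum_it_i(f_i,g)^2\le\|g\|^2$ for $g\in H$. By duality, $\|z_j-\hat z\|^2\le\Phi_j$. The right side of (2.7) therefore increases by at most

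$$2\varepsilon\Phi_j^{1/2}+2\varepsilon\|r_j\|+\varepsilon^2\le\frac{\Phi_j}{n}+\frac14\|r_j\|^2+(n+5)\varepsilon^2 .$$

Since $\Gamma_j\ge0$ and $(1+1/n)^n<3$, estimate (2.5) holds with right side $6\bigl(\mathcal K_n(z^*)+(n+5)\varepsilon^2\bigr)$.

## 3. Application

Let $\Omega$ be a bounded Lipschitz polytope in $\mathbb R^d$, $d\ge2$, and let $\|\cdot\|_s$ be the norm of $H^s(\Omega)$. Write

$$Dv=(\partial^\mu v)_{|\mu|\le m},\qquad \bar\partial^\mu=(-1)^{|\mu|}\partial^\mu,\qquad D^*\tau=\sum_{|\mu|\le m}\bar\partial^\mu\tau_\mu ,$$

so that $\|Dv\|=\|v\|_m$. Consider the problem

$$u\in H_0^m(\Omega),\qquad D^*\tau^*=0,\qquad \tau^*\in M(x)Du+P(x,Du). \tag{3.1}$$

This is (1.1) with $U=DH_0^m(\Omega)$ and $U^\perp=\{\tau\in H:D^*\tau=0\}$. A right-hand side is placed in the component $\mu=0$, and so counts as part of the flux. We keep the assumptions made at the start of Section 2, including solvability, and distinguish two conditions:

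i) $P=0$, and (2.8) holds with $\Pi$ the projection onto the components $|\mu|=m$.

ii) $P$ satisfies (2.9). This follows from the strongly elliptic condition of [1] for $P$ and does not require pointwise monotonicity of $P$.

Let $\mathcal T_0,\mathcal T_1,\dots$ be shape regular meshes of simplices or boxes. Each is obtained from the preceding one by cutting every cell into $2^d$ children of equal volume. Let $V_\ell\subset H^m(\Omega)$ be nested spaces of piecewise polynomials of fixed degree on $\mathcal T_\ell$. Each has a basis $\{\phi_{\ell i}\}$, a subset of which spans $S_\ell=V_\ell\cap H_0^m(\Omega)$. We require the following standard properties, for some $\bar s>0$.

(F1) $|D\phi_{\ell i}|\le C$. Each $\phi_{\ell i}$ is supported on at most $C$ cells of $\mathcal T_\ell$, and each cell lies in at most $C$ of these supports.

(F2) $\sum_ia_i^2\le C2^{\ell(d+2m)}\bigl\|\sum_ia_i\phi_{\ell i}\bigr\|_0^2$.

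(F3) For $0\le s\le\bar s$ and $v\in H^{m+s}(\Omega)$ there is $v_\ell\in V_\ell$, lying in $S_\ell$ if $v\in H_0^m(\Omega)$, with

$$2^{\ell m}\|v-v_\ell\|_0+\|v-v_\ell\|_m\le C2^{-\ell s}\|v\|_{m+s}.$$

For $m=1$ these hold with $\bar s=1$ for continuous piecewise linear elements, with $\phi_{\ell i}$ equal to $2^{-\ell}$ times a hat function [16]. Tensor product splines on a box give examples for every $m$.

Order the multi-indices in any way, and let $e_\mu$ be the coordinate vectors. For $\mu<\nu$ define

$$R_{\mu\nu}\psi=(\bar\partial^\nu\psi)e_\mu-(\bar\partial^\mu\psi)e_\nu .$$

Then $D^*R_{\mu\nu}\psi=0$, so $R_{\mu\nu}\psi\in U^\perp$ for every $\psi\in H^m(\Omega)$. The first lemma gives a converse. For $m=1$, results of this kind are in [17].

**Lemma 1.** *Let $s\ge0$ and $\tau\in U^\perp\cap H^s(\Omega;\mathbb R^k)$. Then*

$$\tau=\sum_{\mu<\nu}R_{\mu\nu}\psi_{\mu\nu},\qquad \|\psi_{\mu\nu}\|_{m+s}\le C\|\tau\|_s .$$

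*Proof.* We first extend $\tau$ to $\mathbb R^d$ while keeping $D^*\tau=0$. Take a bounded extension $\tau'\in H^s(\mathbb R^d)$ supported in a fixed closed ball $\mathcal B$. Then $F=D^*\tau'$ belongs to $H^{s-m}(\mathbb R^d)$ and is supported in $\mathcal B\setminus\Omega$.

Since $\Omega$ is Lipschitz, this compact set has a finite open cover $\{O_i\}$ with the following property. For each $i$ there is a ball $G_i$ such that

$$x+\lambda w\notin\Omega\qquad(x\in O_i\setminus\Omega,\ w\in G_i,\ 0\le\lambda\le1).$$

Choose $\chi_i\in C_0^\infty(O_i)$ with sum one near $\mathcal B\setminus\Omega$, and $\eta_i\in C_0^\infty(G_i)$ with integral one. Multiply Taylor's formula

$$g(0)=\sum_{|\mu|<m}\frac{(-w)^\mu}{\mu!}\partial^\mu g(w)+\sum_{|\mu|=m}\frac{m(-w)^\mu}{\mu!}\int_0^1\lambda^{m-1}\partial^\mu g(\lambda w)\,d\lambda$$

by $\eta_i(w)$ and integrate. This writes the Dirac mass at the origin as $D^*E^i$, where $E^i$ is a vector measure with compact support in $\bigcup_{0\le\lambda\le1}\lambda G_i$.

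For $|\mu|<m$, the component $E^i_\mu$ is a test function. For $|\mu|=m$, its Fourier transform is $\int_0^1\lambda^{m-1}\zeta(\lambda\xi)\,d\lambda$ with $\zeta$ a Schwartz function. In both cases $|\widehat{E^i_\mu}(\xi)|\le C(1+|\xi|)^{-m}$. Hence

$$\tau''=\sum_iE^i*(\chi_iF)$$

has $H^s$ norm at most $C\|\tau\|_s$, vanishes in $\Omega$, and satisfies $D^*\tau''=F$. The required extension is $\tilde\tau=\tau'-\tau''$.

On $\mathbb R^d$, the symbol of $D^*D$ is comparable to $(1+|\xi|)^{2m}$. Therefore

$$\psi_{\mu\nu}=(D^*D)^{-1}(\partial^\nu\tilde\tau_\mu-\partial^\mu\tilde\tau_\nu)$$

satisfies the asserted bound. By antisymmetry, the $\mu$-th component of $\sum R_{\mu\nu}\psi_{\mu\nu}$ is

$$\sum_\nu\bar\partial^\nu\psi_{\mu\nu}=(D^*D)^{-1}\bigl(D^*D\tilde\tau_\mu-\partial^\mu D^*\tilde\tau\bigr)=\tilde\tau_\mu .\qquad∎$$

Fix the finest level $J\ge1$, and put $h=2^{-J}$ and $N=h^{-d}$. The number of unknowns is of order $N$. As the fields $f_i$ of level $\ell$, $0\le\ell\le J$, take

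$$D\phi_{\ell i}\quad(\phi_{\ell i}\in S_\ell),\qquad R_{\mu\nu}\phi_{\ell i}\quad(\text{all }i,\ \mu<\nu). \tag{3.2}$$

By (F1) there is a constant $C_1$ with three properties: each such field is bounded by $C_1$, it is supported on at most $C_1$ cells of its level, and each cell carries at most $C_1$ fields of that level.

The random rule is a pruned copy of the mesh hierarchy. Let $\kappa_\ell$ be the largest power of two not exceeding $J+1-\ell$, and put $B_\ell=(\kappa_0/\kappa_\ell)^2$. Then

$$B_0=1,\qquad B_J=\kappa_0^2,\qquad B_{\ell+1}/B_\ell\in\{1,4\},\qquad\sum_{\ell=0}^J\kappa_\ell^{-2}\le\sum_{i\ge0}2^i4^{-i}=2. \tag{3.3}$$

Construct $Q$ as follows.

1. Select every cell of $\mathcal T_0$.
2. In each selected cell of level $\ell<J$, select $B_{\ell+1}/B_\ell$ distinct children uniformly at random. This is possible because $2^d\ge4$.
3. In each selected cell of level $J$, draw one uniformly distributed node. Give it weight $|T_0|/B_J$, where $T_0$ is its ancestor in $\mathcal T_0$.

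Give every field of level $\ell$ the step $t_\ell$, and perform $n$ iterations, where

$$t_\ell=\frac{B_\ell}{2C_1^4|\Omega|\,\kappa_\ell^2},\qquad n=\Bigl\lceil\frac{\gamma N}{\kappa_0^2}\Bigr\rceil,\qquad\gamma\ge1. \tag{3.4}$$

The output is the function $\bar u\in S_J$ with $D\bar u=\bar y$. We count as one operation an arithmetic operation, a random draw, a value $P(x,\xi)$, or a value $(\beta+M(x))^{-1}\xi$.

**Lemma 2.** *$Q$ is a random rule, the steps (3.4) are admissible, and $\bar u$ can be computed in $O(\gamma N)$ operations.*

*Proof.* A cell $T\subset T_0$ of level $J$ is selected with probability $B_J2^{-dJ}=B_J|T|/|T_0|$. Its expected contribution to $Q(g)$ is therefore $\int_Tg$.

A selected cell of level $\ell$ contains $B_J/B_\ell$ nodes, so $Q(1_T)\le|\Omega|/B_\ell$ for every $T\in\mathcal T_\ell$. Let $f$ be a field of level $\ell$, and let $W$ be the union of its supporting cells. By the Cauchy–Schwarz inequality,

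$$Q(f\cdot r)^2\le C_1^2\,Q(1_W)\,Q(1_W|r|^2)\le\frac{C_1^3|\Omega|}{B_\ell}\,Q(1_W|r|^2).$$

Summing over the fields of level $\ell$ and multiplying by $t_\ell$ gives at most $\frac12\kappa_\ell^{-2}Q(|r|^2)$. Now (2.2) follows from (3.3).

One iteration consists of two passes through the selected cells. On the way down, add the polynomials belonging to each cell's own level to the sums inherited from its parent. This gives $y_j$ and $\sigma_j$, and hence $r_j$, at the nodes. On the way up, accumulate the moments $Q_j(1_Tx^\mu r_j)$ up to the fixed polynomial degree. These determine all nonzero increments in (1.2).

Each selected cell costs $O(1)$ operations. By (3.3), the number of selected cells is $\#\mathcal T_0\sum_\ell B_\ell=O(\kappa_0^2)$. The mean coefficient vector equals

$$\sum_{j=0}^{n-1}\frac{n-1-j}{n}\bigl(c^{(j+1)}-c^{(j)}\bigr),$$

so it can be accumulated at the same cost. Initialization and one final pass through all cells cost $O(N)$. The total is $O(n\kappa_0^2+N)=O(\gamma N)$. ∎

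Put

$$\Lambda_s=\sum_{i=0}^J(i+1)^4\,2^{-i(d-2s)} .$$

This is bounded independently of $J$ if $s<d/2$, and is at most $(J+1)^5$ if $s=d/2$.

**Lemma 3.** *Let $0\le s,s'\le\bar s$, $v\in H_0^m\cap H^{m+s}$ and $\tau\in U^\perp\cap H^{s'}$. Then*

$$\mathcal K_n(Dv-\tau/\beta)\le C\Bigl[\Bigl(1+\frac{\Lambda_s}{\gamma}\Bigr)h^{2s}\|v\|_{m+s}^2+\Bigl(1+\frac{\Lambda_{s'}}{\gamma}\Bigr)\frac{h^{2s'}}{\beta^2}\|\tau\|_{s'}^2\Bigr].$$

*Proof.* Take $v_\ell\in S_\ell$ from (F3), set $v_{-1}=0$, and write $v_\ell-v_{\ell-1}=\sum_ia_{\ell i}\phi_{\ell i}$. By (F2) and (F3),

$$\sum_ia_{\ell i}^2\le C2^{\ell(d-2s)}\|v\|_{m+s}^2,\qquad\Bigl\|Dv-\sum_{\ell,i}a_{\ell i}D\phi_{\ell i}\Bigr\|=\|v-v_J\|_m\le Ch^s\|v\|_{m+s}.$$

By (3.4), $1/(nt_\ell)\le C\kappa_\ell^4/(\gamma N)$. Since $\kappa_\ell\le J+1-\ell$,

$$\frac1n\sum_{\ell,i}\frac{a_{\ell i}^2}{t_\ell}\le\frac{C\|v\|_{m+s}^2}{\gamma\,2^{dJ}}\sum_{\ell=0}^J(J+1-\ell)^42^{\ell(d-2s)}=\frac{C\Lambda_s}{\gamma}h^{2s}\|v\|_{m+s}^2 .$$

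Apply the same construction, in the spaces $V_\ell$ and with $s'$ in place of $s$, to each function $-\psi_{\mu\nu}/\beta$ given by Lemma 1. Since $\|R_{\mu\nu}\psi\|\le\|\psi\|_m$, inserting all these coefficients in (2.4) proves the lemma. ∎

We now obtain the main result.

**Theorem 3.** *Let the solution of (3.1) satisfy $u\in H^{m+s}$ and $\tau^*\in H^{s'}$, where $0\le s,s'\le\bar s$ and $s,s'<d/2$. Take $\gamma=1$ and put*

$$e^2=h^{2s}\|u\|_{m+s}^2+\beta^{-2}h^{2s'}\|\tau^*\|_{s'}^2 .$$

*Then $\bar u$ is computed in $O(N)$ operations. Under condition i), for every $\beta>0$,*

$$\mathbb E\|\bar u-u\|_m^2\le C(1+\beta/\alpha)\,e^2. \tag{3.5}$$

*Under condition ii), for every positive $\beta\ge2L^2/\alpha$,*

$$\mathbb E\|\bar u-u\|_m^2\le C\,\frac\beta\alpha\,e^2+\frac{2\delta^2}{\alpha\beta}. \tag{3.6}$$

*The constant $C$ depends only on $\Omega,m,s,s'$ and the finite element family. If $s$ or $s'$ equals $d/2$, the same estimates hold with $\gamma=(J+1)^5$, at a cost of $O(N\log^5N)$ operations.*

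*Proof.* The cost is given by Lemma 2. In all the stated cases, Lemma 3 gives $\mathcal K_n(z^*)\le Ce^2$. Apply Theorem 2. For (3.5), use also Poincaré's inequality $\|v\|_m\le C\|\Pi Dv\|$ on $H_0^m(\Omega)$. ∎

Four special cases show what the theorem gives. The errors are root mean square errors in $H^m$.

1. Under i), with $s'=s$ and $\beta=1$, the error is $O(h^s)$. No property of the operator or of the solution enters the method.
2. Under i), with $s'<s$ and $\beta=h^{s'-s}$, the error is $O(h^{(s+s')/2})$.
3. Under ii), with $\delta=0$, $s'=s$ and $\beta=2L^2/\alpha$, the error is $O(h^s)$. This covers a Lipschitz strongly elliptic operator plus an arbitrary maximal monotone graph.
4. Let $M=0$, let $|P(x,\xi)|\le C(1+|\xi|)$, and assume ii). With $s>0$, $s'=0$ and $\beta=h^{-s}$, the error is $O(h^{s/2})$ for small $h$. The method is explicit, and $P$ may be discontinuous.

The order in the last case is that of the usual estimate for a Galerkin solution $u_h\in S_J$,

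$$\alpha\|u_h-u\|_m^2\le\|PDu_h-PDu\|\inf_{v\in S_J}\|u-v\|_m .$$

Convergence itself needs no smoothness.

**Corollary 2.** *Under condition i), take $\beta=\gamma=1$. If (3.1) has a solution with $\tau^*\in L^2$, then $\mathbb E\|\bar u-u\|_m^2\to0$ as $J\to\infty$.*

*Proof.* By (2.4), $\mathcal K_n^{1/2}$ is subadditive. Lemma 3 with $s=s'=0$ gives $\mathcal K_n(z)\le C\|z\|^2$ on $H=U\oplus U^\perp$, uniformly in $J$. The same lemma gives $\mathcal K_n(z)\to0$ when $z=Dv+\sum R_{\mu\nu}\psi_{\mu\nu}$ with $v\in C_0^\infty(\Omega)$ and $\psi_{\mu\nu}\in C^\infty(\bar\Omega)$. Such fields are dense in $H$ by Lemma 1. Hence $\mathcal K_n(z^*)\to0$, and Theorem 2(a) applies. ∎

For the $p$-Laplacian the required smoothness follows from the data. We use two results of Cianchi and Maz'ya on the weak solution of

$$-\operatorname{div}\bigl(|\nabla u|^{p-2}\nabla u\bigr)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{3.7}$$

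If $\Omega\subset\mathbb R^d$ is bounded and convex, $d\ge3$, $p>1$ and $f\in L^\infty$, then $\nabla u\in L^\infty$ [18] and $|\nabla u|^{p-2}\nabla u\in H^1$ [19].

**Corollary 3.** *Let $\Omega$ be a convex polyhedron, $d\ge3$, $1<p\le2$, and $f\in H^1\cap L^\infty$. Apply the iteration to (3.7) with linear elements and $\beta=\gamma=1$. Then $O(N)$ operations give*

$$\bigl(\mathbb E\|\nabla(\bar u-u)\|_{L^p}^p\bigr)^{1/p}\le Ch,$$

*with $C$ independent of $h$.*

*Proof.* Put $a(\xi)=|\xi|^{p-2}\xi$, $M(x)(\xi_0,\xi)=(-f(x),a(\xi))$ and $P=0$. Then $\tau^*=(-f,a(\nabla u))\in H^1$. Since $a(\nabla u)$ is bounded and $a^{-1}$ is locally Lipschitz, $u\in H^2$. Theorem 1 and Lemma 3, with $s=s'=1<d/2$, give

$$\frac1n\sum_{j<n}\mathbb E\bigl(\Gamma_j+\|r_j\|^2\bigr)\le Ch^2 .$$

Write $y_j=Du_j$, let $q_j'$ be the gradient part of $q_j$, and put $w_j=q_j'-\nabla u$. The standard inequality

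$$(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge(p-1)(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2$$

and the boundedness of $\nabla u$ give $\int\min(|w_j|^2,|w_j|^p)\le C\Gamma_j$. Split $\Omega$ according to whether $|w_j|\le1$, and use Hölder's inequality. This yields

$$\|\nabla(u_j-u)\|_{L^p}^p\le C\bigl(\Gamma_j^{p/2}+\Gamma_j+\|r_j\|^p\bigr).$$

Average over $j$, take expectations, and apply Jensen's inequality. ∎

Each resolvent here reduces to one scalar equation. By the remark in Section 2, it is enough to solve that equation with accuracy $1/N$.

Finally, we show that the order in Theorem 3 cannot be improved when $s'=s$. The proof is Bakhvalov's averaging argument (see [20]).

**Theorem 4.** *Let $s>0$. Consider any randomized method that inspects the whole map $M(x)$ at no more than $n$ adaptively chosen points $x$ and returns $\tilde u\in H^m(\Omega)$. There is $u\in C_0^\infty(\Omega)$ with $\|u\|_{m+s}\le1$ such that, for $M(x)\xi=\xi-Du(x)$ and $P=0$,*

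$$\mathbb E\|\tilde u-u\|_m^2\ge c\,n^{-2s/d},$$

*where $c>0$ depends only on $\Omega,m,s$. This problem satisfies i) with $\alpha=1$, and has solution $u$ and flux $\tau^*=0$.*

*Proof.* Divide a fixed cube in $\Omega$ into $K^d$ equal cubes, where $2n\le K^d\le Cn$. In the $i$-th cube place a rescaled copy $\varphi_i$ of a fixed nonzero test function, with amplitude $c_0K^{-m-s}$. Let $u=\sum_i\epsilon_i\varphi_i$, with independent uniform signs $\epsilon_i$.

For each integer $l\ge0$ we have $\|u\|_l\le C_lc_0K^{l-m-s}$. By interpolation, $\|u\|_{m+s}\le1$ for a small fixed $c_0$. Also $\|\varphi_i\|_m^2\ge cK^{-2s-d}$.

Fix the random choices of the method. Each inspection depends on at most one sign. Conditionally on the answers, the signs in the unvisited cubes remain uniform, and there are at least $K^d/2$ such cubes. By the parallelogram law, each of them contributes at least $\|\varphi_i\|_m^2$ to the mean squared error. The total is at least $cK^{-2s}$. Now average over the random choices of the method and select a sign vector that attains at least this mean. ∎

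Thus, for $0<s<d/2$ and $s\le\bar s$, consider all problems satisfying i) with $\alpha=1$, $\|u\|_{m+s}\le1$ and $\|\tau^*\|_s\le1$. The number of operations needed for root mean square error $\varepsilon$ on this class has exact order $\varepsilon^{-d/s}$. This is already the order needed for its linear members.

**Remark.** Like the scheme of [1], iteration (1.2) forms no Gram matrix and solves no global linear system. Under the hypotheses of Theorem 3 with $s,s'<d/2$, its entire cost is of the order of one step of that scheme. The following limits should be kept in mind.

* The output approximates $u$ and is not the Galerkin solution itself.
* We have not proved optimality when $s'<s$, or linear cost when $s\ge d/2$. In particular, first order accuracy in two dimensions carries the logarithmic factor of Theorem 3.
* Condition (2.1) does not cover the superlinear growth in lower derivatives that [1] allows. Such terms are admitted here when they are pointwise monotone and are placed in $M$.
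* Corollary 1 accepts a given locally refined basis, but we do not treat the adaptive construction of one.
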